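\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Smoothing the Exact Projective Penalty: Sharp Thresholds on Convex and Arbitrary Closed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact projective penalty $F(x)=f(\pi_C(x))+M d_C(x)$ has the same local and global minima as the function $f$ on a closed set $C\subseteq\R^n$, for every $M>0$. It was designed to be minimized by the smoothing method, and we determine when this works. For an $L$-Lipschitz objective, Gaussian smoothing of $F$ can create a local minimum near $C$ in a problem that has a feasible descent direction of slope $\gamma$ at every point. The largest such slope is of order $L\min\{1,n^{1/2}L/M\}$ for convex sets and $L\min\{1,n^{3/2}L/M\}$ for arbitrary closed sets. So no finite coefficient remains exact after smoothing, and the thresholds for $M/L$ are $n^{1/2}$ and $n^{3/2}$. Above them, the possibly discontinuous function $F$ has nearly the same smoothed gradient as the Kirszbraun--McShane extension of $f$, a single value of which is a global optimization problem. This yields a method of polynomial complexity for finding approximately stationary points of nonsmooth nonconvex stochastic programs on an arbitrary closed set. The method uses only projections and objective values at feasible points, and it needs no constraint qualification.
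\end{abstract}

\section{Introduction}\label{intro}

Exact nonsmooth penalties go back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. They require a sufficiently large coefficient and an objective that is defined at infeasible points. The projective penalty, proposed in \cite{Norkin20}, studied for convex sets in \cite{Galvan} and extended to all closed sets by Norkin \cite{Norkin23}, removes both requirements. It evaluates the objective at a nearest feasible point and adds any positive multiple of the distance to that point.

The resulting function may be nonconvex for a convex problem, and discontinuous for a nonconvex set. It was introduced for use with the smoothing method \cite{ENW}, and \cite{Norkin23} recommends smoothing in the discontinuous case too. The available theory does not show that this combination solves the constrained problem. Epi-convergence controls the global minima of the smoothed functions, which a local method need not find. The rates in \cite[Theorems 2, 3]{NPK} assume that the penalty function is convex. The experiments of \cite{Galvan} show that the coefficient matters in practice, although it plays no part in the equivalence theorem.

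In the present paper we find the worst-case error of the smoothed projective penalty, up to absolute constants, as a function of the dimension $n$, the Lipschitz constant $L$ and the coefficient $M$. The starting point is the pair of extensions compared in \cite[Section 6]{Norkin23}. The projective one, $F$, costs one projection. The Kirszbraun--McShane one, $\Phi$ \cite{McShane}, costs a global minimization over $C$, but its gradients are true subgradients of the constrained problem. For a nonconvex set the supremum of $F-\Phi$ need not decrease as $M$ grows. We show that its Gaussian average does decrease, at a rate that is the same for all closed sets.

Relative to \cite{Galvan,Norkin20,Norkin23,NPK}, the new results are:

A bound of order $n^{3/2}L^2/M$ on the difference between the smoothed gradients of $F$ and $\Phi$ near any closed set, and of order $n^{1/2}L^2/M$ near a convex set;

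Problems with false local minima which show that both orders are sharp for all $M$ above the thresholds, and that the error is of order $L$ below them;

A global optimality bound for convex problems, which is exponentially small in $M/L$ once $M\ge 8nL$;

A polynomial complexity bound for Lipschitz stochastic programs on arbitrary closed sets.

The last result uses stationarity in the sense of Goldstein \cite{Goldstein}. For its complexity without constraints see \cite{CMO,KS}, and for recent constrained results see \cite{BK,DY,GH}. We know of no earlier polynomial bound that covers a nonsmooth objective, an arbitrary closed set, and evaluations at feasible points only.

Three ideas are borrowed. The first is Asplund's representation of the projection as a subgradient of a convex function \cite{Asplund}. The second is that a convex function is almost affine near a random point, which Lee, Sidford and Vempala \cite{LSV} used to compute subgradients from values. The third is the conversion of online learning to nonconvex optimization of Cutkosky, Mehta and Orabona \cite{CMO}, combined with smoothing in \cite{KS}.

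Section \ref{general} treats general closed sets and Section \ref{convex} convex ones. Section \ref{false} constructs the false minima. Section \ref{stoch} gives the method for stochastic programs, and Section \ref{conclusions} discusses the results.

\section{The smoothed projective penalty function}\label{general}

Consider the problem
\begin{equation}\label{problem}
f(x)\to\min_{x\in C},
\end{equation}
where $C\subseteq\R^n$ is nonempty and closed, and $f:C\to\R$ is Lipschitz with constant $L>0$ in the Euclidean norm. Let $d_C(x)$ be the distance from $x$ to $C$ and $\pi_C(x)$ the set of nearest points. The projective penalty is
\[
F(x)=\min_{p\in\pi_C(x)}f(p)+M d_C(x),\qquad M>0 .
\]
It is lower semicontinuous and has the same local and global minima as (\ref{problem}) \cite[Section 2]{Norkin23}. Unless stated otherwise, we assume that $M\ge4L$. Put
\[
\Phi(x)=\min_{y\in C}\bigl(f(y)+M\|x-y\|\bigr),\qquad R(x)=F(x)-\Phi(x)\ge0 .
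\]
The minimum is attained because $M>L$. The function $\Phi$ is $M$-Lipschitz and equals $f$ on $C$.

Let $Z$ be a standard Gaussian vector in $\R^n$ and $h>0$. For a Borel function $g$ of at most linear growth, the smoothed function and its gradient are
\begin{equation}\label{smooth}
g_h(x)=\E\, g(x+hZ),\qquad \nabla g_h(x)=h^{-1}\E\,[g(x+hZ)Z].
\end{equation}
If $g$ is Lipschitz, then also $\nabla g_h(x)=\E\nabla g(x+hZ)$. The smoothing method looks for local minima or stationary points of $F_h$ and lets $h\to0$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

\begin{lemma}\label{basic}
(The minimizer in $\Phi$ is an approximate projection). Let $p\in\pi_C(x)$, let $y$ attain the minimum in $\Phi(x)$, and put $d=d_C(x)$, $r=\|x-y\|$. Then $r\le2d$ and $\Phi(x)\ge f(p)+Md/2$. For every positive $D\ge d$,
\begin{equation}\label{gap}
R(x)\le L\|y-p\|-\frac{M}{3D}\,(r^2-d^2).
\end{equation}
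\end{lemma}

\begin{proof}
We have
\[
0\le R(x)\le f(p)+Md-\Phi(x)\le L\|y-p\|-M(r-d).
\]
Since $\|y-p\|\le r+d$, it follows that $r\le d(M+L)/(M-L)\le2d$. Since $r\ge d$, the right side is at most $2Ld\le Md/2$, which gives the second claim. Finally, $r+d\le3D$ implies $r-d\ge(r^2-d^2)/(3D)$.
\end{proof}

So $R(x)$ is large only if some feasible point far from the projection is almost as close to $x$ as the projection is. The next lemma shows that this is rare for every closed set.

\begin{lemma}\label{rare}
(An averaged bound for the gap). Let $x\in\R^n$, $\sigma>0$, $D>0$ and $X=x+\sigma Z$. Then
\[
\E\bigl[R(X)\,\mathbf 1\{d_C(X)\le D\}\bigr]\le\frac{32}{3}\,\frac{L^2}{M}\,D\sqrt n\left(\sqrt n+\frac{d_C(x)}{\sigma}\right).
\]
\end{lemma}

\begin{proof}
Consider Asplund's convex function
\[
A(w)=\max_{y\in C}\Bigl(\langle w,y\rangle-\tfrac12\|y\|^2\Bigr)=\tfrac12\bigl(\|w\|^2-d_C(w)^2\bigr).
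\]
Every point of $\pi_C(w)$ is a subgradient of $A$ at $w$. In particular, the projection is unique almost everywhere. Put $t=2LD/M$ and $B(w)=\E A(w+tZ)-A(w)$. By Jensen's inequality, $B\ge0$.

First we bound $R$ by $B$. Let $d_C(w)\le D$, and take $p,y,d,r$ as in Lemma \ref{basic} for the point $w$. Keeping only $p$ and $y$ in the maximum gives
\[
A(w+v)\ge A(w)+\langle v,p\rangle+\Bigl(\langle v,y-p\rangle-\tfrac12(r^2-d^2)\Bigr)_+ .
\]
Substitute $v=tZ$, and integrate the last term only over the event $\langle Z,y-p\rangle>0$. This gives
\[
B(w)\ge\frac{t\|y-p\|}{\sqrt{2\pi}}-\frac{r^2-d^2}{4}.
\]
Since $8>3\sqrt{2\pi}$, comparison with (\ref{gap}) shows that
\begin{equation}\label{RB}
R(w)\le\frac{4M}{3D}\,B(w)\qquad\text{whenever } d_C(w)\le D .
\end{equation}

Next we average $B$. Let $\tau=\sqrt{\sigma^2+t^2}$ and $P=\pi_C(x+\tau Z)$. Then $\|P-x\|\le2\tau\|Z\|+d_C(x)$. By the subgradient inequality and $\E Z=0$,
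\begin{align*}
\E B(X)&=\E A(x+\tau Z)-\E A(x+\sigma Z)\le(\tau-\sigma)\,\E\langle P-x,Z\rangle\\
&\le(\tau-\sigma)\bigl(2\tau n+d_C(x)\sqrt n\bigr)\le2t^2\sqrt n\left(\sqrt n+\frac{d_C(x)}{\sigma}\right).
\end{align*}
The last step uses $(\tau-\sigma)\tau\le t^2$ and $\tau-\sigma\le t^2/\sigma$. Together with (\ref{RB}) and $B\ge0$, this proves the lemma.
\end{proof}

\begin{theorem}\label{main}
(Smoothed gradients of the projective and Kirszbraun--McShane extensions). For every nonempty closed set $C$, all $x\in\R^n$ and all $h>0$,
\[
\|\nabla F_h(x)-\nabla\Phi_h(x)\|\le100\,\frac{L^2}{M}\,\sqrt n\left(\sqrt n+\frac{d_C(x)}{h}\right)^2 .
\]
In particular, if $d_C(x)\le5h\sqrt n$, the left side is at most
\begin{equation}\label{beta}
\beta:=3600\,n^{3/2}L^2/M .
\end{equation}
\end{theorem}

\begin{proof}
Put $N(x)=\sqrt n+d_C(x)/h$. Split the range of $Z$ into the ball $\|z\|\le2\sqrt n$, which we number $j=2$, and the shells $(j-1)\sqrt n<\|z\|\le j\sqrt n$, $j\ge3$. On the $j$-th region, $d_C(x+hz)\le jhN(x)$.

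For the ball apply Lemma \ref{rare} with $\sigma=h$ and $D=2hN(x)$. On the $j$-th shell the ratio of the density of $Z$ to that of $2Z$ is
\[
2^ne^{-3\|z\|^2/8}\le\bigl(2e^{-3(j-1)^2/8}\bigr)^n\le2e^{-3(j-1)^2/8},
\]
and we apply the lemma with $\sigma=2h$ and $D=jhN(x)$. Since $2+\sum_{j\ge3}2je^{-3(j-1)^2/8}<3.7$, we obtain
\[
R_h(x)\le40\,h\sqrt n\,N(x)^2L^2/M\qquad\text{for all }x .
\]
Let $u$ be a unit vector. From $R\ge0$, the inequality $t\le e^{t-1}$ and a shift of the Gaussian density,
\[
\langle\nabla R_h(x),u\rangle\le h^{-1}\E\bigl[R(x+hZ)e^{\langle Z,u\rangle-1}\bigr]=h^{-1}e^{-1/2}R_h(x+hu).
\]
It remains to note that $N(x+hu)\le2N(x)$ and $160e^{-1/2}<100$.
\end{proof}

We now express this in terms of problem (\ref{problem}). Let $f_C$ equal $f$ on $C$ and $+\infty$ elsewhere. Let $\hat\partial f_C$ and $\partial f_C$ be its regular (Fr\'echet) and limiting subdifferentials \cite[Definition 8.3]{RW}. For $p\in C$ and $\delta>0$, define the constrained Goldstein subdifferential
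\[
S_\delta(p)=\overline{\conv}\,\bigl\{\xi\in\hat\partial f_C(y):\ y\in C,\ \|y-p\|\le\delta,\ \|\xi\|\le M\bigr\}.
\]
The bound $\|\xi\|\le M$ matters. Without it, long normals at nearby points of a curved surface could combine to an arbitrary vector. With it,
\begin{equation}\label{limit}
\bigcap_{\delta>0}S_\delta(p)\subseteq\conv\partial f_C(p),
\end{equation}
because the convex hull commutes with decreasing intersections of compact sets. If $f$ is the restriction of a locally Lipschitz function on $\R^n$, the right side of (\ref{limit}) lies in the sum of the Clarke subdifferential of that function and the Clarke normal cone of $C$. This follows from the sum rule \cite[Corollary 10.9]{RW}.

\begin{lemma}\label{sub}
(Gradients of $\Phi$ are subgradients of the constrained problem). Let $p\in C$, $\lambda>0$ and $\delta\ge3(\|x-p\|+h\sqrt n+h\lambda)$. Then
\[
\dist\bigl(\nabla\Phi_h(x),S_\delta(p)\bigr)\le2Me^{-\lambda^2/2}.
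\]
\end{lemma}

\begin{proof}
Almost surely $\Phi$ is differentiable at $X=x+hZ$. Let $y$ attain the minimum in $\Phi(X)$. For $y'\in C$ we have $\Phi(X+y'-y)\le f(y')+M\|X-y\|$, that is,
\[
f(y')-f(y)\ge\Phi(X+y'-y)-\Phi(X).
\]
Hence $\nabla\Phi(X)\in\hat\partial f_C(y)$. Also $\|\nabla\Phi(X)\|\le M$, and $\|y-p\|\le3\|X-p\|$ by Lemma \ref{basic}. So the conditional mean of $\nabla\Phi(X)$ on the event $\|Z\|\le\sqrt n+\lambda$ lies in $S_\delta(p)$. By Gaussian concentration, the complementary event has probability at most $e^{-\lambda^2/2}$.
\end{proof}

\begin{theorem}\label{limits}
(Limit points of the smoothing method). Suppose that
\begin{equation}\label{sequence}
h_j\to0,\qquad x_j\to x^*,\qquad\nabla F_{h_j}(x_j)\to0,
\end{equation}
and $d_C(x_j)\le5h_j\sqrt n$. Then $x^*\in C$ and
\[
\dist\bigl(0,\conv\partial f_C(x^*)\bigr)\le3600\,n^{3/2}L^2/M .
\]
\end{theorem}

\begin{proof}
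Clearly $x^*\in C$. Fix $\delta,\lambda>0$. For large $j$, Lemma \ref{sub} applies with $p=x^*$. Together with Theorem \ref{main} it gives $\dist(0,S_\delta(x^*))\le\beta+2Me^{-\lambda^2/2}$. Let $\lambda\to\infty$, then $\delta\to0$, and use compactness and (\ref{limit}).
\end{proof}

\begin{remark}\label{far}
One projection enforces the condition $d_C(x)\le5h\sqrt n$ without increasing $F_h$. Indeed, let $d_C(x)>5h\sqrt n$ and $p\in\pi_C(x)$. Since $F(w)\le f(p)+(M+2L)\|w-p\|$ for all $w$, Lemma \ref{basic} gives
\[
F_h(p)\le f(p)+\tfrac32Mh\sqrt n<\Phi(x)-Mh\sqrt n\le F_h(x).
\]
\end{remark}

\section{The case of a convex feasible set}\label{convex}

For a convex set, $\pi_C$ is single-valued and nonexpansive, so $F$ is Lipschitz. In \cite[Section 3]{Norkin23} it is stated, with reference to \cite[Proposition 4]{Galvan}, that all Clarke stationary points of $F$ are then stationary for (\ref{problem}). This would validate smoothing for every $M$. In that generality, however, the statement does not hold.

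\begin{example}\label{segment}
(A false Clarke stationary point for every $M>0$). Let $C=[0,1]\times\{0\}\subset\R^2$ and $f(x)=-x_1$. For $x_1<0$ we have $F(x)=M\|x\|$. As $t\downarrow0$, the gradients at $(-t^2,\pm t)$ tend to $(0,\pm M)$. So the origin is Clarke stationary for $F$, although $f$ decreases from it along $C$ with slope $1$.
\end{example}

The following quantitative statement is true.

\begin{theorem}\label{convexset}
(Smoothed gradients for a convex set). Let $C$ be convex. For all $x$ and $h>0$,
\[
\|\nabla F_h(x)-\nabla\Phi_h(x)\|\le\frac{L^2}{M}\left(\sqrt n+\frac{d_C(x)}{h}\right).
\]
If $\|\nabla F_h(x)\|\le L$, then $d_C(x)\le2h\sqrt n$. Consequently, (\ref{sequence}) alone implies that $x^*\in C$ and
\[
\dist\bigl(0,\conv\partial f_C(x^*)\bigr)\le3\,n^{1/2}L^2/M .
\]
\end{theorem}

\begin{proof}
In Lemma \ref{basic}, convexity gives $r^2-d^2\ge\|y-p\|^2$. Take $D=d$ in (\ref{gap}) and maximize over $\|y-p\|$. This gives $R\le L^2d_C/M$, which also holds trivially on $C$. By (\ref{smooth}) and the Cauchy--Schwarz inequality in each direction,
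\[
\|\nabla R_h(x)\|\le h^{-1}\bigl(\E R(x+hZ)^2\bigr)^{1/2}\le\frac{L^2}{Mh}\bigl(d_C(x)+h\sqrt n\bigr).
\]

Let $\|\nabla F_h(x)\|\le L$. Since $f\circ\pi_C$ is $L$-Lipschitz, $\|\nabla(d_C)_h(x)\|\le2L/M\le1/2$. The functions $d_C$ and $(d_C)_h$ are convex, so
\[
d_C(x)-h\sqrt n\le(d_C)_h(x)-(d_C)_h(\pi_C(x))\le d_C(x)/2 .
\]
This is the second claim. The third follows as in Theorem \ref{limits}.
\end{proof}

If the objective is convex too, the conclusion is global, and the error decreases much faster for large $M$.

\begin{theorem}\label{convexproblem}
(Global optimality for convex problems). Let $C$ and $f$ be convex, and let (\ref{sequence}) hold. Then for every $u\in C$,
\[
f(x^*)-f(u)\le3L\,\|x^*-u\|\,\min\left\{\frac{\sqrt n\,L}{M},\ \exp\Bigl(\frac n2-\frac{M}{8L}\Bigr)\right\}.
\]
\end{theorem}

\begin{proof}
The first bound follows from Theorem \ref{convexset}, because $\partial f_C$ is now the subdifferential of convex analysis.

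For the second, write $\pi=\pi_C$. Suppose first that $f$ is convex, smooth and $L$-Lipschitz on $\R^n$, with bounded Hessian. The map $\pi=\nabla A$ is Lipschitz. Almost everywhere its Jacobian $H$ is symmetric positive semidefinite, and $H(w)(w-\pi(w))=0$ because $\pi$ is constant on the segment $[\pi(w),w]$. Put
\[
g(w)=\nabla f(\pi(w)),\qquad\psi(w)=\langle\pi(w)-w,\,u-\pi(w)\rangle .
\]
Then $0\le\psi\le d_C\|u-\pi\|$. Almost everywhere $\nabla\psi=(H-I)(u-\pi)$, and therefore
\[
\langle\nabla F,u-\pi\rangle=\langle g,u-\pi\rangle+\langle g,\nabla\psi\rangle-M\psi/d_C ,
\]
where $\psi/d_C=0$ on $C$. The first term on the right is at most $f(u)-f(\pi)$.

Moreover, $\operatorname{div}g=\operatorname{tr}(\nabla^2f(\pi)H)\ge0$. So for $X=x+hZ$, Gaussian integration by parts gives
\[
\E\langle g(X),\nabla\psi(X)\rangle\le h^{-1}\E\bigl[\psi(X)\langle g(X),Z\rangle\bigr]\le Lh^{-1}\E\bigl[\psi(X)\|Z\|\bigr].
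\]
Let $d_C(x)\le2h\sqrt n$. Then $\|Z\|\,d_C(X)/h\le n+2\|Z\|^2$. Using also $\|\pi(X)-\pi(x)\|\le h\|Z\|$, we get
\begin{align*}
\langle\nabla F_h(x),u-\pi(x)\rangle\le{}&f(u)-\E f(\pi(X))+(L+M)h\sqrt n\\
&+L\,\E\Bigl[\|u-\pi(X)\|\,\bigl(n+2\|Z\|^2-M/L\bigr)_+\Bigr].
\end{align*}
By (\ref{smooth}), this inequality is preserved under uniform limits of $f$. It therefore holds for the given objective: mollify its convex extension $\inf_{y\in C}(f(y)+L\|\cdot-y\|)$.

Apply the inequality along (\ref{sequence}), which Theorem \ref{convexset} permits. In the limit,
\[
f(x^*)-f(u)\le L\|u-x^*\|\,\E\bigl(n+2\|Z\|^2-M/L\bigr)_+ .
\]
Finally, $t_+\le3e^{t/8}$, $\E e^{\|Z\|^2/4}=2^{n/2}$ and $e^{n/8}2^{n/2}\le e^{n/2}$.
\end{proof}

\section{False minima of the smoothed penalty function}\label{false}

We say that problem (\ref{problem}) has \emph{uniform descent} $\gamma>0$ if there is a unit vector $v$ such that
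\[
y+tv\in C,\qquad f(y+tv)\le f(y)-\gamma t\qquad\text{for all }y\in C,\ t\ge0 .
\]
Then $\langle\xi,v\rangle\le-\gamma$ for every regular or limiting subgradient $\xi$ of $f_C$. So all the sets $S_\delta(p)$ and $\conv\partial f_C(p)$ are at distance at least $\gamma$ from zero, and any local minimum of $F_h$ is false.

Fix $n,L,M$. Let $\Gamma$ be the supremum of those $\gamma$ for which some problem with uniform descent $\gamma$ has a local minimum $x$ of $F_h$ with $d_C(x)\le5h\sqrt n$. Let $\Gamma_{\rm conv}$ be the same supremum over convex sets $C$. The rescaling $(C,f)\mapsto(hC,hf(\cdot/h))$ shows that neither number depends on $h$.

\begin{theorem}\label{sharp}
(The exact order of the error). There are absolute constants $c>0$ and $n_0$ such that for all $n\ge n_0$ and $M\ge4L$,
\begin{align*}
c\,\min\{1,\,n^{1/2}L/M\}&\le\Gamma_{\rm conv}/L\le\min\{1,\,3\,n^{1/2}L/M\},\\
c\,\min\{1,\,n^{3/2}L/M\}&\le\Gamma/L\le\min\{1,\,3600\,n^{3/2}L/M\}.
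\end{align*}
\end{theorem}

Below the convex threshold, a single convex problem defeats the method for all $h$.

\begin{example}\label{orthant}
(A piecewise linear convex problem). Let $n\ge20$, let $M$ be any number in $(0,\sqrt n\,L/100]$, and put
\[
C=\R^2_+\times\{0\}^{n-2},\qquad f(x)=\frac L2\Bigl(|x_1-x_2|-\frac{x_1+x_2}{8}\Bigr).
\]
The problem has uniform descent $L/12$ along the diagonal of $\R^2_+$. We show that $F_1$ has a local minimum $\bar x$. Since $F$ is positively homogeneous, $h\bar x$ is then a local minimum of $F_h$ for every $h$. These minima converge to the origin, which is not stationary.

With $a=(x_1+Z_1)_+$ and $b=(x_2+Z_2)_+$,
\[
F_1(x)=\tfrac L2\,g(x)+M\,\E d_C(x+Z),\qquad g(x)=\tfrac78\E(a+b)-2\,\E\min\{a,b\}.
\]
On the half-space $x_1+x_2\le0$ we have $2\,\E\min\{a,b\}\le\E(Z_1+Z_2)_+=1/\sqrt\pi$. Hence $F_1$ is coercive there. Let $W=(Z_3,\dots,Z_n)$. On the boundary of the half-space, $\E(a+b)=\E|x_1+Z_1|\ge\sqrt{2/\pi}$, so
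\[
g(x)>0.133,\qquad\E d_C(x+Z)\ge\E\|W\| .
\]
At the interior point $x^0=(-2,-2,0,\dots,0)$ we have $g(x^0)\le\frac74\E(Z_1-2)_+<0.015$. Since $\E\|W\|^{-2}=1/(n-4)$, we also have
\[
\E d_C(x^0+Z)\le\E\|W\|+\E\frac{(Z_1-2)^2+(Z_2-2)^2}{2\|W\|}\le\E\|W\|+\frac5{\sqrt{n-4}} .
\]
As $5M/\sqrt{n-4}<0.056L$, the value $F_1(x^0)$ is smaller than all boundary values. So the minimum over the half-space is attained in its interior.
\end{example}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Upper bounds.} Clearly $\gamma\le L$. Uniform descent implies $\Phi(x+tv)\le\Phi(x)-\gamma t$, so $\|\nabla\Phi_h\|\ge\gamma$ everywhere. Apply Theorems \ref{main} and \ref{convexset} at a point where $\nabla F_h=0$.

For the lower bounds take $h=1$. In both constructions the set widens very slightly along the descent direction. This hardly changes the distance, but it moves a fixed share of the projections to points where $f$ is larger.

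\medskip
\emph{Closed sets.} Let $k=\lfloor(n-1)/2\rfloor$ and write $x=(y,z,s)\in\R^k\times\R^{n-1-k}\times\R$. Put
\[
a=\min\Bigl\{1,\frac{k^{3/2}L}{320M}\Bigr\},\qquad\rho=\frac{16a^2}{k^{3/2}},\qquad b=\frac{aL}2,\qquad\gamma=\frac b{50}.
\]
Then $M\rho\le b/10$. For $y\in a\mathbb Z^k$, let $\chi(y)=1$ if $\sum_iy_i/a$ is even and $\chi(y)=0$ otherwise. Define $C=C_0\cup C_1$ and $f$ by
\begin{gather*}
C_0=a\mathbb Z^k\times\{0\}\times\R,\qquad C_1=\{\chi=1\}\times\{\|z\|\le\rho\}\times[0,\infty),\\
f(y,z,s)=b\chi(y)-\gamma s .
\end{gather*}
The function $f$ is $L$-Lipschitz, and the problem has uniform descent $\gamma$ along the $s$-axis.

Let $\mu(y)=\min_i\bigl(a/2-\dist(y_i,a\mathbb Z)\bigr)$. Passing from a nearest lattice point to a nearest one of the other parity increases the squared distance by $2a\mu(y)$. Put $q(z)=\|z\|^2-(\|z\|-\rho)_+^2$. Then
\begin{equation}\label{compare}
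s_-^2-q(z)\le d_{C_1}(x)^2-d_{C_0}(x)^2\le2a\mu(y)+s_-^2-q(z).
\end{equation}
Here $q(z)\le2\rho\|z\|$ always, and $q(z)\ge\rho\|z\|$ if $\|z\|\ge\rho$. So projection onto $C$ increases the coordinate $s$ by an amount between $0$ and $\sqrt{2\rho\|z\|}$. Also $d_{C_0}-\rho\le d_C\le d_{C_0}$.

Let $\|z\|\le3\sqrt k$ and $(Y,W,S)=x+Z$. For large $n_0$ we have $\E\sqrt{2\rho\|W\|}\le1$, and so
\begin{equation}\label{lattice}
F_1(x)=MD(y,z)-\gamma s+b\,w(x)-\theta(x),\qquad0\le\theta\le M\rho+\gamma\le0.12\,b .
\end{equation}
Here $D(y,z)=\E d_{C_0}(x+Z)$, and $w(x)$ is the probability that $\chi=1$ at the projection of $x+Z$.

We estimate $w$. For large $n_0$, the event $\sqrt k/2\le\|W\|\le5\sqrt k$ has probability at least $0.99$, and on it $8a^2/k\le q(W)<1$. By Poisson summation and $a\le1$, the density of $Y_i$ modulo $2a$ is at least
\[
\frac1{2a}\Bigl(1-2\sum_{j\ge1}e^{-\pi^2j^2/2}\Bigr)\ge\frac{0.98}{2a}.
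\]
Hence the lattice point nearest to $Y$ is even with probability at most $0.51$. Also $\mu(Y)<4a/k$ with probability at least $1-(1-7/k)^k\ge0.99$.

On the above event for $W$, (\ref{compare}) shows that $C_0$ is strictly closer than $C_1$ if $S<-1$. It also shows that $C_1$ is strictly closer if $S\ge0$ and $\mu(Y)<4a/k$. Therefore
\[
w(y,z,-4)\le0.6,\qquad w(y,z,4)\ge0.9 .
\]
By (\ref{lattice}), for all $y$ and all $\|z\|\le3\sqrt k$,
\begin{equation}\label{barrier1}
F_1(y,z,s)\ge F_1(y,z,-4)+0.02\,b\qquad\text{for }s=4\text{ and }s=-100 .
\end{equation}
Further, $D(y,z)\ge\|z\|$ and $D(y,0)\le2\sqrt k$. So for all $y,s$,
\begin{equation}\label{barrier2}
F_1(y,z,s)\ge F_1(y,0,s)+b\qquad\text{for }\|z\|=3\sqrt k .
\end{equation}

The function $F_1$ is continuous and periodic in $y$. It thus attains its minimum on the set $\{\|z\|\le3\sqrt k,\ -100\le s\le4\}$. By (\ref{barrier1}) and (\ref{barrier2}), it does so at an interior point, and this point is within $5\sqrt n$ of $C$. Hence $\Gamma\ge aL/100$.

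\medskip
\emph{Convex sets.} Example \ref{orthant} and the distance bound of Theorem \ref{convexset} settle the case $M\le\sqrt n\,L/100$. Let $M>\sqrt n\,L/100$ and
\[
m=\Bigl\lceil c_1\Bigl(1+\frac M{\sqrt n\,L}\Bigr)\Bigr\rceil,\qquad b=\frac L{2m},\qquad\gamma=\frac b{400},
\]
where $c_1$ is a sufficiently large absolute constant. Let $P\subset\R^2$ be the regular $m$-gon circumscribed about the unit circle, with vertices at the angles $2\pi j/m$. Its circumradius is $1+\eta$, where $\eta\le6/m^2$. Write $x=(y,s,z)\in\R^2\times\R\times\R^{n-3}$ and put
\begin{gather*}
K=\{(y,s):y\in P,\ \|y\|\le1+\eta s\},\qquad C=K\times\{0\},\\
f=b\chi(y)-\gamma s,\qquad\chi(y)=\min\{\|y\|,1\}\cos(m\arg y).
\end{gather*}
The function $\chi$ is $m$-Lipschitz. So $f$ is $L$-Lipschitz, and the problem has uniform descent $\gamma$.

Since $F$ is even and convex in $z$, we have $F_1(y,s,z)\ge G(y,s):=F_1(y,s,0)$. It suffices to show that $G$ attains its minimum over $Q=\{\|y\|\le10,\ -1000\le s\le4\}$ in the interior. For large $m$, all points of $Q$ are within distance $10$ of $K$.

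Let $(y,s)\in Q$ and $(Y,S,W)=(y,s,0)+Z$. Project $Y$ onto $P$, shrink the result to radius at most $(1+\eta S)_+$, and raise $S$ to at least $-1/\eta$. This gives a point of $K$, so
\[
d_P(Y)\le d_K(Y,S)\le d_P(Y)+\eta\bigl((1-S)_++S^2\bigr).
\]
Thus $\zeta=d_K(Y,S)^2-d_P(Y)^2\ge0$ satisfies $\E\zeta\le c_2\eta$ with an absolute constant $c_2$. Projection onto $K$ changes $S$ by at most $\sqrt\zeta$. Consequently,
\begin{equation}\label{polygon}
G(y,s)=MD(y)-\gamma s+b\,w(y,s)+\theta(y,s),
\end{equation}
where $D(y)=\E\sqrt{d_P(Y)^2+\|W\|^2}$ and $w\in[-1,1]$ is the mean of $\chi$ at the projection. For large $c_1$,
\[
|\theta|\le\gamma\sqrt{c_2\eta}+\frac{Mc_2\eta}{2\sqrt{n-5}}\le\frac b{200}.
\]

We estimate $w$ as $m\to\infty$. All limits are uniform on $Q$.

If $S\ge1$, the projection is $(\pi_P(Y),S)$. The plane consists of $P$, the half-strips over its edges, and the sectors at its vertices. The contribution of $P$ to $\E\chi(\pi_P(Y))$ tends to zero by the Riemann--Lebesgue lemma. On a half-strip the integrand is $\cos(m\arctan\tau)$, where $|\tau|\le\tan(\pi/m)$ is the transverse coordinate. Its mean over $\tau$ tends to zero, and the Gaussian density is asymptotically constant in $\tau$. So the total contribution of the half-strips tends to zero too. On the sectors the integrand is $1$, and their share of a circle of radius $t>1$ tends to $1-1/t$. Hence
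\[
\E\chi(\pi_P(Y))\to\E(1-1/\|Y\|)_+\ge\tfrac12\mathbb P(\|Y\|\ge2)\ge\tfrac12e^{-2}>0.06 .
\]

If $-1/\eta\le S\le-1$ and $\|Y\|\le1/\eta$, then projection onto the cone $\{\|y\|\le1+\eta s\}$ raises $S$ by at most $\eta\|Y\|\le1$. The result has $\|y\|\le1$, so it is also the projection onto $K$. There $\chi$ equals $\cos(m\arg Y)$ times a function of $(\|Y\|,S)$ with values in $[0,1]$. Integration by parts in the angle shows that this region contributes $O(1/m)$.

Since $\mathbb P(Z_1>3)<0.002$, for large $c_1$ we obtain $w(y,4)\ge0.05$ and $w(y,-4)\le0.01$. By (\ref{polygon}),
\[
G(y,s)>G(y,-4)\qquad\text{for }s=4\text{ and }s=-1000 .
\]
Finally, $D(0)\le\E\|W\|+\E\|W\|^{-1}$. For $\|y\|=10$ we have $d_P(Y)\ge5$ with probability at least $0.9$, so
\[
D(y)\ge\E\|W\|+0.9\,\E\frac{25}{2\|W\|+5}\ge D(0)+n^{-1/2}
\]
for large $n_0$. As $Mn^{-1/2}>L/100>3b$, it follows that $G(y,s)>G(0,s)$. So the minimum is interior, and $\Gamma_{\rm conv}\ge L/(800m)$.
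\end{proof}

\begin{remark}\label{fixed}
(Sharpness of Theorem \ref{limits}). The lattice construction also gives one fixed problem with false minima along a sequence $h_j\to0$. Let $h_j=4^{-j}$, let $u$ be a unit vector in the $z$-space, and put
\[
C^*=\bigl(\R^k\times\{0\}\times\R\bigr)\cup\bigcup_{j\ge j_0}\bigl(h_jC+(0,2^{-j}u,0)\bigr).
\]
Define the objective as $h_jb\chi(y/h_j)-\gamma s$ on the $j$-th copy and as $-\gamma s$ on the subspace. For large $j_0$, the $j$-th copy is at distance at least $2^{-j-2}$ from the rest of the closed set $C^*$. So the objective is $L$-Lipschitz, with uniform descent $\gamma$.

Rescale the $j$-th copy back to $C$. The penalty function of the new problem then coincides with $F$ for $\|z\|\le2^{j-4}$. Elsewhere it differs from $F$ by $O(1+\|z\|)$, uniformly in $j,y,s$. It is also periodic in $y$. For large $j$, inequalities (\ref{barrier1}) and (\ref{barrier2}) therefore persist with half their margins. They give a local minimum at smoothing level $h_j$ within $5h_j\sqrt n$ of $C^*$. By periodicity these minima can be chosen in a bounded set, and every limit point of them has uniform descent slope $\gamma$.
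\end{remark}

\section{The smoothed penalty method for stochastic programming problems}\label{stoch}

Let $C$ again be an arbitrary nonempty closed set, and let
\[
f(x)=\E\phi(x,\omega),\qquad x\in C,
\]
where $\phi(\cdot,\omega)$ is Lipschitz on $C$ with constant $l(\omega)$ and $\E\,l(\omega)^2\le L^2$. The deterministic case is included. We can project onto $C$, sample $\omega$, and evaluate $\phi(\cdot,\omega)$ at feasible points.

Given $w\in\R^n$ and $p\in C$, draw $Z$ and $\omega$ independently. Put $X=w+hZ$, $y=\pi_C(X)$ and
\begin{equation}\label{estimator}
G(w,p)=\frac{\phi(y,\omega)-\phi(p,\omega)}h\,Z+M\frac{X-y}{\|X-y\|},
\end{equation}
where the last fraction is zero if $X\in C$. Almost surely $y$ is unique and this fraction equals $\nabla d_C(X)$. So $\E G(w,p)=\nabla F_h(w)$ by (\ref{smooth}).

We use this estimator in the scheme of \cite{CMO}, with a possible return to $C$ between stages.

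\medskip
{\it Initialization.} Take $x\in C$, a bound $\Delta\ge f(x)-\inf_Cf$, and tolerances $\delta>0$, $0<\varepsilon\le L$. Set
\begin{gather*}
M=\frac{36000\,n^{3/2}L^2}\varepsilon,\qquad\lambda=\sqrt{2\ln\frac{10M}\varepsilon},\qquad h=\frac\delta{18\sqrt n+3\lambda},\\
T=\Bigl\lceil\frac{400M^2}{\varepsilon^2}\Bigr\rceil,\qquad J=\Bigl\lceil\frac5\varepsilon\Bigl(\frac\Delta{h\sqrt n}+M\Bigr)\Bigr\rceil,\qquad r=\frac{h\sqrt n}T,\qquad\alpha=\frac r{2M\sqrt T}.
\end{gather*}

{\it Stage $j=1,\dots,J$.} Find $p_j\in\pi_C(x)$. If $\|x-p_j\|>4h\sqrt n$, replace $x$ by $p_j$. Set $x_0=x$ and $v_1=0$. For $t=1,\dots,T$, put $x_t=x_{t-1}+v_t$, draw $w_t$ uniformly from the segment $[x_{t-1},x_t]$, compute $G_t=G(w_t,p_j)$, and let $v_{t+1}$ be the projection of $v_t-\alpha G_t$ onto the ball $\{\|v\|\le r\}$. End the stage with $x:=x_T$.

{\it Output.} Return a point $\bar p$ chosen uniformly from $p_1,\dots,p_J$.

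\begin{theorem}\label{algorithm}
(Complexity on an arbitrary closed set). The output is feasible and satisfies $\E\dist(0,S_\delta(\bar p))\le\varepsilon$. The method uses $J(T+1)$ projections onto $C$ and $2JT$ values of $\phi$, all at feasible points, where
\[
JT=O\left(\Bigl(1+\frac\lambda{\sqrt n}\Bigr)\frac{n^3L^4\Delta}{\delta\,\varepsilon^5}+\frac{n^{9/2}L^6}{\varepsilon^6}\right).
\]
The implied constant is absolute. In particular, it does not depend on $C$.
\end{theorem}

\begin{proof}
We use $\Phi_h$ as a Lyapunov function, although the method never computes it. Its initial value is at most $\inf_Cf+\Delta+Mh\sqrt n$, and $\Phi_h\ge\inf_Cf$. Replacing $x$ by $p_j$ does not increase it, since in that case Lemma \ref{basic} gives
\[
\Phi_h(x)\ge f(p_j)+\tfrac M2d_C(x)-Mh\sqrt n\ge f(p_j)+Mh\sqrt n\ge\Phi_h(p_j).
\]

During stage $j$ we have $\|w_t-p_j\|\le5h\sqrt n$. By Theorem \ref{main}, the conditional mean of $G_t$ differs from $\nabla\Phi_h(w_t)$ by at most $\beta=\varepsilon/10$. In (\ref{estimator}), $\|y-p_j\|\le2\|X-p_j\|$. So the first term there has norm at most $2l(\omega)(5\sqrt n+\|Z\|)\|Z\|$, whose root mean square is at most $14nL\le M$. Thus $\E\|G_t\|^2\le4M^2$.

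For $\|v\|\le r$, sum the inequalities $\|v_{t+1}-v\|^2\le\|v_t-\alpha G_t-v\|^2$ over $t$. Choosing $v$ of length $r$ opposite to $\sum_tG_t$ gives
\[
\sum_t\langle G_t,v_t\rangle\le-r\Bigl\|\sum_tG_t\Bigr\|+\frac{r^2}{2\alpha}+\frac\alpha2\sum_t\|G_t\|^2 .
\]
The last two terms have total mean at most $2rM\sqrt T$. Let $g_j=T^{-1}\sum_t\nabla\Phi_h(w_t)$. The differences between the $G_t$ and their conditional means are orthogonal, so
\[
\E\Bigl\|\sum_tG_t\Bigr\|\ge T\,\E\|g_j\|-T\beta-2M\sqrt T .
\]
Since $w_t$ is uniform on $[x_{t-1},x_t]$,
\begin{align*}
\E\bigl[\Phi_h(x_T)-\Phi_h(x_0)\bigr]&=\E\sum_t\langle\nabla\Phi_h(w_t),v_t\rangle\le\E\sum_t\langle G_t,v_t\rangle+Tr\beta\\
&\le-h\sqrt n\,\Bigl(\E\|g_j\|-2\beta-\frac{4M}{\sqrt T}\Bigr).
\end{align*}
Summing over the stages, we get
\[
\frac1J\sum_j\E\|g_j\|\le\frac{\Delta+Mh\sqrt n}{Jh\sqrt n}+2\beta+\frac{4M}{\sqrt T}\le\frac{3\varepsilon}5 .
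\]
By Lemma \ref{sub} and convexity of $S_\delta(p_j)$, the vector $g_j$ is within $2Me^{-\lambda^2/2}=\varepsilon/5$ of $S_\delta(p_j)$. This proves the first claim. The count follows from the choice of $J$ and $T$.
\end{proof}

\begin{remark}
The coefficient $M$ does not depend on $\delta$. So by (\ref{limit}), if points $p$ with $\dist(0,S_\delta(p))\le\varepsilon$ converge to $x^*$ as $\delta\to0$, then $\dist(0,\conv\partial f_C(x^*))\le\varepsilon$.
\end{remark}

\section{Discussion and conclusions}\label{conclusions}

The projective penalty preserves minima for every positive coefficient, but its smoothed versions do not. To keep the worst-case stationarity error below a small tolerance $\varepsilon$, a coefficient of order $n^{1/2}L^2/\varepsilon$ is necessary and sufficient for convex sets, and one of order $n^{3/2}L^2/\varepsilon$ for closed sets. These values involve no curvature, error bound or multiplier of the constraints. They can be fixed in advance from $n$, $L$ and $\varepsilon$. For convex problems, a coefficient of order $L(n+\ln(L/\varepsilon))$ is also sufficient.

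The two exponents have simple origins. A Gaussian sample can lie at distance $h\sqrt n$ from the set, while smoothing acts only over a length $h$ in each single direction. This gives the factor $n^{1/2}$. For a nonconvex set the projection can also jump, and the jumps in $n$ different directions add up. Lemma \ref{rare} shows that they cost at most a further factor $n$, and the lattice shows that this factor occurs.

Some questions remain open. We have treated only the Gaussian kernel and the Euclidean projection, and have not studied the projection toward an interior point from \cite{Norkin23}. The stationarity obtained is of Clarke type, which can be weak at reentrant corners of $C$. Finally, the exponents in Theorem \ref{sharp} are optimal, but we make no such claim for the complexity bound in Theorem \ref{algorithm}.

\end{document}
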